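\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\vn}{{\vec n}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\intt}{\int_{-i\infty}^{i\infty}\frac{dt}{2\pi i}\;}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}

\title{The error distribution in Quasi-Monte Carlo\\
from the classical Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoogland and Kleiss obtained, by summing diagrams, a master formula for
the asymptotic distribution of the integration error over point sets of
given discrepancy. We show that it follows from the one-dimensional
Central Limit Theorem, applied to the integrand plus Gaussian noise. The
proof needs no expansion and no truncation, and covers all square
integrable integrands and all square summable strengths. A separate
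example shows why, in this generality, the limit has to be a limit in
distribution.
\end{abstract}

\section{Introduction}

A Monte Carlo integral comes with confidence levels because the Central
Limit Theorem tells us how its error is distributed. The point sets of
Quasi-Monte Carlo are built to be more uniform than random ones, and the
theorem does not apply to them directly. Hoogland and Kleiss
\cite{HK1,HK3} proposed to treat such a set as a random one, conditioned
on the value $s$ of a quadratic discrepancy. The main result of
\cite{HK3}, called there the master formula, expresses the error
distribution in this ensemble, for a large number $N$ of points, as one
contour integral.

In \cite{HK3} a generating function is expanded in powers of the
discrepancy. The terms that survive at large $N$ are identified as loops
and chains, given symmetry factors found by recursion in \cite{HK1}, and
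resummed. The neglected terms are not estimated. The related accounts
\cite{HJK,KL} also work with diagrams. For the distribution of the
discrepancy alone, two other methods are known. The rigorous one is that
of the theory of von Mises statistics \cite{Serfling}: one keeps finitely
many modes, applies the multivariate Central Limit Theorem, and removes
the cut-off by an estimate uniform in $N$ (for the diaphony, see
\cite{Leeb}). This method, or the Central Limit Theorem in Hilbert space,
would also give the joint convergence of discrepancy and error. The other
method, which is the closest to ours, is due to van Hameren and Kleiss
\cite{HamK}. They linearize the discrepancy by averaging over a Gaussian
random function, a Hubbard--Stratonovich transformation, and treat the
resulting path integral in perturbation theory.

We borrow this linearization, but take the coupling imaginary and add the
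random function to the integrand. The average over the points is then
just the characteristic function of an ordinary Monte Carlo error. It is
bounded by one and its limit is classical, so that the whole large-$N$
calculation reduces to \eqn{key} below. The rest is a Fourier inversion,
which is formal in \cite{HK3} and which we justify.

Section 2 fixes the notation and the meaning of the limit. Section 3
contains the proof, except that for a discrepancy with only two modes the
inversion is done by hand in section 4. Section 5 is not part of the
proof: it shows that the literal, pointwise reading of the master formula
is false under the hypotheses of \cite{HK3}.

\section{Notation and definitions}

Let $x_1,\ldots,x_N$ be independent and uniform in $K=[0,1)^D$. Brackets
$\avg{\cdot}$ denote the average over these points. For a real, square
integrable function $h$ we write
\begin{equation}
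\xi[h]=\sqrt N\left(\frac1N\sum_{k=1}^N h(x_k)-\int_K dx\,h(x)\right)
\end{equation}
for its scaled integration error, which is linear in $h$. The classical
Central Limit Theorem \cite{Bill} states that
\begin{equation}
\lim_{N\to\infty}\avg{e^{i\xi[h]}}=e^{-\operatorname{Var}(h)/2}\;,
\qquad
\operatorname{Var}(h)=\int_K h^2-\Bigl(\int_K h\Bigr)^2\;.
\label{clt}
\end{equation}

The modes are $u_\vn(x)=\prod_{\mu=1}^D u_{n^\mu}(x^\mu)$, where $u_0=1$,
$u_{2k-1}(x)=\sqrt2\sin2\pi kx$ and $u_{2k}(x)=\sqrt2\cos2\pi kx$. Sums
and products over $\vn$ run over the nonconstant modes, in some fixed
order. The integrand $f$ is any real, square integrable function. Its
Fourier coefficients are $v_\vn$, its variance is $V=\sum_\vn v_\vn^2$,
and its integration error is $\eta=\xi[f]/\sqrt N$. We leave aside the
case $V=0$, in which there is no error.

The discrepancy is
\begin{equation}
D_N=\frac1N\sum_{k,l=1}^N\sum_\vn\sigma_\vn^2\,u_\vn(x_k)u_\vn(x_l)
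   =\sum_\vn\sigma_\vn^2\,\xi[u_\vn]^2\;,
\end{equation}
with strengths $\sigma_\vn\ge0$ such that
$0<\avg{D_N}=\sum_\vn\sigma_\vn^2<\infty$. A mode is \emph{covered} if
its strength is not zero, and the largest strength is called $\sigma_*$.
As in \cite{HK3} we assume translational invariance: exchanging a sine
for the corresponding cosine does not alter the strength. The covered
modes can therefore be grouped in pairs of equal strength, and there are
either exactly two of them or at least four.

The result will be expressed in terms of
\begin{equation}
G(t)=\prod_\vn\frac1{\sqrt{1-2t\sigma_\vn^2}}\;,\qquad
B(t)=\sum_\vn\frac{v_\vn^2}{1-2t\sigma_\vn^2}\;,\qquad
\gamma(y;B)=\frac{e^{-y^2/2B}}{\sqrt{2\pi B}}\;,
\end{equation}
where all roots are principal. In the half-plane $2\sigma_*^2\re t<1$ the
product and the sum converge locally uniformly, so that $G$ and $B$ are
analytic there; moreover $\re B>0$.

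In \cite{HK3} the quasi-random ensemble is defined by the weight
$\delta(D_N-s)$, and the kind of convergence is left unspecified. We take
the limit in the sense of distributions: the delta function is integrated
over a window, which is closed after $N$ has gone to infinity. Thus
$P(s;\eta)$ is the \emph{asymptotic error density at discrepancy $s$} if,
for every interval $I$,
\begin{equation}
\lim_{\epsilon\downarrow0}\,\lim_{N\to\infty}
\Prob\Bigl(\eta\sqrt N\in I\;\Big|\;|D_N-s|<\epsilon\Bigr)
=\int_{\eta\sqrt N\in I}d\eta\;P(s;\eta)\;,
\label{meaning}
\end{equation}
the right-hand side being independent of $N$.

\section{The error distribution}

Our first task is to find the limit of
\begin{equation}
M_N(z,t)=\avg{e^{iz\xi[f]+tD_N}}\;,\qquad z\ \text{real},\quad\re t\le0\;.
\end{equation}
Take independent standard normal variables $g_\vn$, independent also of
the points, denote the average over them by $\avg{\cdot}_g$, and put
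\begin{equation}
\phi(x)=\sum_\vn\sigma_\vn\,g_\vn\,u_\vn(x)\;.
\end{equation}
At each $x$ this series converges almost surely, its terms being
independent and centred with summable variances; where it diverges we set
$\phi=0$. For almost all $g$ it then converges at almost every $x$, by
Fubini's theorem, and also in $L^2(K)$, since
$\sum_\vn\sigma_\vn^2g_\vn^2<\infty$. So $\phi$ is almost surely a square
integrable function with integral zero and Fourier coefficients
$\sigma_\vn g_\vn$.

For fixed points, $\xi[\phi]=\sum_\vn\sigma_\vn g_\vn\xi[u_\vn]$ is a
centred normal variable with variance $D_N$, as already noted in
\cite{HK1}. For $t=-a^2/2$ with $a$ real, this says that
$e^{tD_N}=\avg{e^{ia\xi[\phi]}}_g$. We insert this in $M_N$, exchange the
two averages, and apply \eqn{clt} at fixed $g$ to the single function
$h=zf+a\phi$:
\begin{equation}
\begin{split}
M_N(z,t)=\avg{\avg{e^{i\xi[zf+a\phi]}}}_g
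\;\longrightarrow\;&
\avg{\prod_\vn e^{-(zv_\vn+a\sigma_\vn g_\vn)^2/2}}_{\!g}\\
&=G(t)\,e^{-z^2B(t)/2}\;.
\end{split}
\label{key}
\end{equation}
The last step uses, for each mode, the Gaussian integral
\[
\avg{e^{-(\alpha+\kappa g)^2/2}}_g
=\frac1{\sqrt{1+\kappa^2}}\exp\left(-\frac{\alpha^2}{2(1+\kappa^2)}\right).
\]
Everything that is averaged in \eqn{key} has modulus at most one. This
justifies the exchange of the averages and, by bounded convergence, the
passage of $N\to\infty$ and of the infinite product through
$\avg{\cdot}_g$.

The limit extends from negative $t$ to all of $\re t\le0$. Indeed, in this
half-plane the $M_N$ are analytic in $t$, with $|M_N|\le1$ and
$|\partial_tM_N|\le\avg{D_N}=\sum_\vn\sigma_\vn^2$. Vitali's theorem
\cite{Titch} (uniformly bounded analytic functions that converge on a
segment of their domain converge throughout it, to an analytic limit)
takes care of $\re t<0$, and the bound on the derivative carries the
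convergence to the imaginary axis. There $M_N$ is the characteristic
function of the pair $(D_N,\eta\sqrt N)$. By L\'evy's theorem \cite{Bill},
pointwise convergence of characteristic functions to a continuous limit
implies convergence in distribution. The pair therefore converges to a
law $\Lambda$ with characteristic function $G(t)e^{-z^2B(t)/2}$.

Next, we invert this transform. Define
\begin{equation}
\begin{split}
p(s,y)&=\intt e^{-ts}\,G(t)\,\gamma(y;B(t))\;,\\
H_0(s)&=\intt e^{-ts}\,G(t)\;.
\end{split}
\label{pdef}
\end{equation}
What we need is the following.
\begin{itemize}
\item[$(*)$] The law $\Lambda$ has density $p$. For every interval $I$
the integral $\int_Idy\,p(s,y)$ is continuous in $s>0$, and for
$I=\mathbb R$ it equals $H_0(s)$.
\end{itemize}
For two covered modes this is checked in section 4. Suppose here that
there are at least four, so that $G(t)=O(|t|^{-2})$ on the imaginary axis.
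On that axis, put $w_\vn=1-2t\sigma_\vn^2$ and $w=1-2t\sigma_*^2$. Then
\[
\re\frac w{w_\vn}
=\frac{1+4|t|^2\sigma_*^2\sigma_\vn^2}{1+4|t|^2\sigma_\vn^4}\ge1\;,\qquad
\re\frac1{w_\vn}=\frac1{|w_\vn|^2}\ge\frac1{|w|\,|w_\vn|}\;.
\]
Summing with weights $v_\vn^2$ gives $|B|\ge V/|w|$ and
$\re B\ge|B|/|w|$, whence
\begin{equation}
|\gamma(y;B)|\le\sqrt{\frac{|w|}{2\pi V}}\;,\qquad
\int dy\,|\gamma(y;B)|=\sqrt{\frac{|B|}{\re B}}\le\sqrt{|w|}\;.
\label{bounds}
\end{equation}
The integrand of $p$ is thus $O(|t|^{-3/2})$, both uniformly in $y$ and in
$L^1(dy)$. It follows that $p$ is bounded and continuous, and, since
$\int dy\,\gamma=1$, that the second sentence of $(*)$ holds. For the
first, let $\psi(s,y)$ be smooth with compact support. Fourier inversion
of $\psi$ gives
\[
\int\psi\,d\Lambda=\intt\int\frac{dz}{2\pi}\;G(t)\,e^{-z^2B(t)/2}
\int ds\,dy\;\psi(s,y)\,e^{-ts-izy}\;.
\]
At fixed $t$ the Gaussian $z$ integral yields $\gamma(y;B(t))$. By
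\eqn{bounds} we may then move the $t$ integral inside, and we obtain
$\int ds\,dy\,\psi\,p$, as required.

Before dividing by $H_0(s)$ we check that it is positive for $s>0$. By
$(*)$ it is the density with characteristic function $G$, that is, the
density of $\sum_\vn\sigma_\vn^2g_\vn^2$. A pair of modes of strength
$\sigma_*$ contributes to this sum an exponential variable of rate
$\lambda=1/(2\sigma_*^2)$. The remainder $R\ge0$ is independent of it, so
$H_0(s)\ge\lambda e^{-\lambda s}\Prob(R<s)$. This is positive: a
sufficiently remote tail of $R$ has mean below $s/2$, and so lies below
$s/2$ with positive probability, as does, independently, the sum of the
finitely many other terms.

Since $\Lambda$ has a density, the probabilities of rectangles converge,
and the inner limit in \eqn{meaning} equals
\[
\int_{s-\epsilon}^{s+\epsilon}ds'\int_Idy\;p(s',y)
\bigg/\int_{s-\epsilon}^{s+\epsilon}ds'\,H_0(s')\;.
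\]
By $(*)$ this tends to $\int_Idy\,p(s,y)/H_0(s)$ as $\epsilon\downarrow0$.
Setting $y=\eta\sqrt N$, we have proved the master formula of \cite{HK3}.
\emph{In any dimension, for every nonconstant square integrable $f$ and
all translationally invariant strengths with
$0<\sum_\vn\sigma_\vn^2<\infty$, the pair $(D_N,\eta\sqrt N)$ converges in
distribution to the law with density $p$, and for every $s>0$ the
asymptotic error density is}
\begin{equation}
\begin{split}
P(s;\eta)=\frac1{H_0(s)}&\intt\sqrt{\frac N{2\pi B(t)}}\\
&\times\exp\left(-ts-\frac12\sum_\vn\log(1-2t\sigma_\vn^2)
-\frac{\eta^2N}{2B(t)}\right).
\end{split}
\label{master}
\end{equation}

We add two remarks. First, the contour may be any vertical line in the
half-plane $2\sigma_*^2\re t<1$. There we have
$\re(w/w_\vn)\ge\min(1,\re w)$, so the integrand is $O(|t|^{-1/2})$ in
closed vertical strips and Cauchy's theorem applies. Secondly, in
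\cite{HK3} the limit $N\to\infty$ is taken under the $z$ and $t$
integrals. For any $f$ and $\sigma_\vn$ for which that step is legitimate,
the limit of $M_N$ found above gives pointwise convergence of the
densities as well. Section 5 shows that the step is not legitimate in
general.

\section{A simple model: two modes}

When only two modes are covered, the integrals (\ref{pdef}) converge only
conditionally, and we verify $(*)$ directly. After rescaling $s$ we may
take $\sigma_*^2=1/2$. Then $w=1-t$, $G=1/w$ and $B=V_1/w+V_2$, where
$V_1$ and $V_2$ are the covered and the uncovered part of $V$. We use the
inversion formula for the gamma density: for $\nu>0$,
\begin{equation}
\intt\frac{e^{-ts}}{(1-t)^\nu}=
\begin{cases}
s^{\nu-1}e^{-s}/\Gamma(\nu)\;,&s>0\;,\\
0\;,&s<0\;.
\end{cases}
\label{gamma}
\end{equation}
In particular, $H_0(s)=e^{-s}$ for $s>0$.

If $V_2>0$, then $G\,\gamma(y;B)=\gamma(y;V_2)/w+O(|t|^{-2})$, both
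uniformly in $y$ and in $L^1(dy)$. The first term contributes to $p$ the
density $e^{-s}\gamma(y;V_2)$ on $s>0$, whose characteristic function is
$e^{-z^2V_2/2}/w$. The inversion argument of section 3 applies to the
difference between $\Lambda$ and this law, and $(*)$ follows.

If $V_2=0$, then $G\,\gamma(y;B)=(2\pi V_1w)^{-1/2}e^{-wy^2/2V_1}$, and
\eqn{gamma} with $\nu=1/2$ gives
\begin{equation}
p(s,y)=\frac{e^{-s}}{\pi\sqrt{2V_1s-y^2}}\qquad(y^2<2V_1s)\;,
\end{equation}
while $p=0$ for $y^2>2V_1s$. In polar coordinates one recognizes this as
the joint density of $(g_1^2+g_2^2)/2$ and $\sqrt{V_1}\,g_1$. That pair
has characteristic function $e^{-z^2V_1/2w}/w$, so its law is $\Lambda$.
The rest of $(*)$ is read off from the explicit form. This completes the
proof of \eqn{master} in all cases.

\section{A singular model: discrete discrepancy}

One might hope for more than \eqn{meaning}, namely convergence of
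densities in $\eta$, or conditioning on $D_N=s$ exactly at finite $N$. The
first fails whenever $f$ is an indicator function, since $\eta$ then takes
at most $N+1$ values. We now give admissible strengths for which the
second fails, even though $f$ is a single cosine.

Consider the Banach algebra of real, even, continuous functions of period
one with $\|h\|=\sum_{k\in\mathbb Z}|\hat h(k)|<\infty$. We describe its
members on $|x|\le1/2$. Call one of them a \emph{staircase} if, outside a
null set, it takes only countably many values. The staircases form a
subalgebra containing the constants. For $0<\epsilon\le1/4$ let
$c_\epsilon$ be $1$ for $|x|\le\epsilon$, be $0$ for $|x|\ge2\epsilon$,
and descend in between like Cantor's function. It is a staircase by
Zygmund's theorem \cite{Zyg}, according to which a H\"older continuous
periodic function of bounded variation has an absolutely convergent
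Fourier series. For $c=c_{1/8}$ we have $\hat c(1)>0$ and
\[
\int_0^1du\,\bigl(c(x-u)+c(x+u)\bigr)\cos2\pi u=2\hat c(1)\cos2\pi x\;.
\]
The Riemann sums on the left are staircases and converge in norm. The
closure of the subalgebra therefore contains all polynomials in
$\cos2\pi x$, so the staircases are dense.

We want a nonconstant staircase with nonnegative Fourier coefficients. To
get one we multiply by triangle functions, a device going back to Wiener.
For $j\ge0$ let $\epsilon_j=2^{-j-2}$ and
$T_j(x)=\epsilon_j^{-1}\max(0,1-|x|/\epsilon_j)$, so that $\hat T_j\ge0$,
$\hat T_j(0)=1$ and $\|T_j\|=1/\epsilon_j$. Start with $q_0=T_0$. Given
$q_j$ supported in $|x|\le\epsilon_j$, approximate it by a staircase and
multiply by $c_{\epsilon_j}$. This produces a staircase $b_j$, supported
in $|x|\le2\epsilon_j$, with $\|b_j-q_j\|\le\epsilon_{j+1}^2$. Let $r_j$
have Fourier coefficients $|\hat b_j-\hat q_j|$, and put
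$q_{j+1}=T_{j+1}r_j$. Then $\|q_{j+1}\|\le\epsilon_{j+1}$ and
$\hat q_{j+1}=\hat T_{j+1}*\hat r_j\ge|\hat b_j-\hat q_j|$. Hence
\begin{equation}
b=\sum_{j\ge0}b_j=q_0+\sum_{j\ge0}(b_j-q_j+q_{j+1})
\end{equation}
converges in norm, and $\hat b\ge\hat T_0\ge0$. It is a staircase, because
each $x\ne0$ lies in the support of only finitely many $b_j$. As
$\hat T_0(1)>0$, we may subtract a constant and rescale so that
$\hat b(0)=0$ and $\hat b(1)=1$.

Now take $D=2$, a parameter $\theta>0$, and, for $k\ge1$,
\[
\sigma^2_{(2k,0)}=\sigma^2_{(2k-1,0)}=\hat b(k)\;,\qquad
\sigma^2_{(0,2k)}=\sigma^2_{(0,2k-1)}=\theta\,\hat b(k)\;,
\]
all other strengths being zero. The assumptions of section 2 hold, and
\begin{equation}
D_N=D_N^{(1)}+\theta D_N^{(2)}\;,\qquad
D_N^{(\mu)}=\frac1N\sum_{k,l=1}^Nb(x_k^\mu-x_l^\mu)\;.
\end{equation}
The two $D_N^{(\mu)}$ are independent, and almost surely lie in a
countable set $C$ that we may take to be the same for all $N$. So $D_N$
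has no density for any finite $N$. Choose $\theta$ such that
$(d,d')\mapsto d+\theta d'$ is injective on $C\times C$, which excludes
only countably many values. The exact value of $D_N$ then determines
$D_N^{(1)}$.

Finally, let $f=u_{(2,0)}$, so that $\eta^2N\le D_N^{(1)}$. For
$0<\delta<1/2$, consider the event that $1\le D_N\le2$ and
$D_N^{(1)}\le\delta^2$. Its probability stays away from zero as
$N\to\infty$, since by section 3 both $D_N^{(\mu)}$ have limit laws with
positive densities on $(0,\infty)$. Up to a null set, the event is a union
of ensembles $\{D_N=s\}$ with $1\le s\le2$, and in each of these
$|\eta|\sqrt N\le\delta$ holds with probability \emph{one}. The master
formula gives this inequality a probability of at most
$2\delta\sup p/\min_{[1,2]}H_0$, which is as small as we please. Exact
conditioning at finite $N$ can therefore disagree with \eqn{master},
however large $N$ is, for a nonvanishing fraction of all point sets.

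\section{Conclusions and outlook}

The master formula is the classical Central Limit Theorem for the
integrand $zf+a\phi$, averaged over the noise $\phi$ and transformed back.
One Gaussian integral per mode replaces the sums over loops and chains,
and no moment of $f$ beyond the second is involved.

We have proved the formula under the original hypotheses as a limit in
distribution, and have seen that these hypotheses do not support a
pointwise statement at finite $N$. It would be useful to know how much
smoothness of the discrepancy is needed for such a statement, and how fast
$s$ may decrease with $N$ before the formula breaks down. We have not
addressed these questions here.

\end{document}
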